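\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gas}{\texttt{GAS}}
\newcommand{\atr}{\texttt{ATR}}
\DeclareMathOperator{\re}{Re}
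\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Limits of Guaranteed Stable Energy-Preserving Quadratic Models:\\ A Threshold at Dimension Four and Undecidability in Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic models with an energy-preserving nonlinearity are often learned through parameterizations that make every candidate stable. Such a parameterization is harmless only if it does not exclude the stable system that produced the data. We ask whether a parameterization can reach all stable models of this type, or at least almost all of them.

For boundedness, the answer changes at dimension four. Up to dimension three, the known parameterization by a shifted energy reaches every model with bounded trajectories, apart from a set of measure zero. From dimension four on, every family of models that is definable in an o-minimal structure, and in particular every semialgebraic family, either contains an open set of models with an exponentially growing trajectory or misses an open set of models with an attracting trapping region. From dimension five on, the same holds for global asymptotic stability of unforced models. Finally, in every sufficiently large fixed dimension, no algorithm distinguishes globally asymptotically stable models from models with an exponentially growing trajectory. This remains true for unforced models with rational coefficients and a Hurwitz linear part, and no sound, algorithmically checkable system of certificates covers all the stable ones.
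\end{abstract}

\paragraph{Novelty statement.} For quadratic models with an energy-preserving nonlinearity:
\begin{itemize}
\item An o-minimally definable test for boundedness that is correct almost everywhere exists if and only if the dimension is at most three.
\item From dimension four on, the Schlegel--Noack condition is not necessary and the Bose--Cover--Reneke condition is not sufficient. Both fail on open sets of models.
\item Boundedness, existence of an attracting trapping region, and global asymptotic stability are undecidable in a fixed dimension.
\end{itemize}

\section{Introduction}

Operator inference \cite{PW} and sparse regression \cite{BPK} fit differential equations of a prescribed form to data. In fluid dynamics, the natural form is quadratic, and the quadratic term conserves the kinetic energy. A fitted model of this form may still have trajectories that grow without bound. This has led to methods that promote stability during training \cite{Kap} or build it into the unknowns. Goyal, Pontes Duff, and Benner \cite{GPB} take the second route. They parameterize families of models that are globally asymptotically stable, or have an attracting trapping region, for all parameter values.

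These guarantees go back to an argument of Lorenz \cite{Lor}: a model is bounded if its energy, measured from a suitable center, decreases at large amplitudes. Schlegel and Noack \cite{SN} turned the argument into a criterion, which can be checked by semidefinite programming \cite{LHHS} and extends to more general quadratic energies \cite{GPB,BLSH}. They also proposed that the criterion is necessary for generic nonlinearities. In that case, almost nothing would be lost by imposing it.

The question of necessity has remained unsettled. Liao, Hemati, and Seiler \cite{LHS} confirmed the proposed necessary condition in dimension two and gave a counterexample in dimension three. A single counterexample does not tell us whether failure is exceptional, or whether a better criterion would repair it. There are natural candidates for a repair. Bose, Cover, and Reneke \cite{BCR} require energy decay only at the zeros of the nonlinearity, and they proved this sufficient in dimensions two and three. Alternatively, one can use Lyapunov functions of higher degree \cite{GC}.

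In this work, we show that the shifted energy is almost always enough up to dimension three (Theorem~\ref{thm:low}), and that from dimension four on no repair of fixed finite complexity is possible (Theorem~\ref{thm:tame}). We make ``fixed finite complexity'' precise through o-minimality. This covers matrix inequalities, polynomial Lyapunov functions of bounded degree, and neural Lyapunov functions with a fixed architecture and the usual activations. Every such criterion is wrong on an open set of models, so the failure survives small errors in the coefficients. The cause is an explicit four-dimensional family with a resonance at every positive integer value of one coefficient. The result is in the spirit of the unsolvability theorems of Arnold \cite{Arn} and Il'yashenko \cite{Ily}, which concern the local stability of degenerate equilibria.

One may still hope to reach all stable models through an infinite hierarchy of certificates. We rule this out by proving that stability of these models is undecidable in a fixed dimension, and that the stable ones cannot even be enumerated (Theorem~\ref{thm:undec}). The closest earlier results are recent. Korda \cite{Kor} proved that Lyapunov stability of polynomial vector fields is undecidable. Shevchenko, Liu, and Liu \cite{SLL} proved the same for global asymptotic stability of homogeneous fields, down to degree three. For quadratic systems with energy cancellation, Bhattacharjee \cite{Bha} obtained hardness results. Our proof does not use these works. It follows the old idea of detecting integers by oscillations \cite{Ric}. The difficulty is to do so with energy-preserving quadratic terms alone while controlling every initial state.

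The rest of the paper is organized as follows. Section~\ref{sec:models} fixes the model class, and Section~\ref{sec:avg} derives stability and growth from averages on the unit sphere. Section~\ref{sec:low} treats dimensions up to three, and Section~\ref{sec:high} treats all higher dimensions. Section~\ref{sec:undec} proves undecidability, and Section~\ref{sec:conc} concludes. Three technical lemmas are proved in the appendix.

\section{Energy-Preserving Quadratic Models and Their Parameterizations}\label{sec:models}

We consider models of the form
\begin{equation}\label{eq:model}
\dot\bx=\bA\bx+f(\bx)+\bB,\qquad f(\bx)=\bH(\bx\otimes\bx),\qquad \bx^\top f(\bx)=0\quad\text{for all }\bx\in\R^n .
\end{equation}
The triples $(\bA,f,\bB)$ form a finite-dimensional vector space $\cM_n$. The unforced models, those with $\bB=0$, form a subspace $\cM_n^0$. Every such $f$ can be written as $f(\bx)=\sum_i x_i\bH_i\bx$ with skew-symmetric $\bH_i$ \cite{GPB,Gki}. Since $f$ does not change the norm, all trajectories exist for $t\ge0$ and grow at most exponentially.

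We use the following terms.
\begin{itemize}
\item An unforced model is \emph{globally asymptotically stable} (\gas) if the origin is Lyapunov stable and attracts all trajectories.
\item A model has an \emph{attracting trapping region} (is \atr) if there is one ball that every trajectory eventually stays in.
\item A model is \emph{bounded} if each trajectory is bounded for $t\ge0$.
\item A model is \emph{divergent} if some trajectory satisfies $\liminf_{t\to\infty}t^{-1}\log\|\bx(t)\|>0$.
\end{itemize}
Thus \gas\ implies \atr, \atr\ implies bounded, and a bounded model is not divergent.

Moving the origin to $\bm$ replaces $\bA$ by $\bA+Df(\bm)$. Differentiating $\bx^\top f(\bx)=0$ gives $\bx^\top Df(\bm)\bx=-\bm^\top f(\bx)$. Hence the criterion of \cite{SN} reads
\begin{equation}\label{eq:SN}
\text{there is }\bm\in\R^n\text{ with }\quad \bx^\top\bA\bx-\bm^\top f(\bx)<0\quad\text{for all }\bx\ne0 .
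\end{equation}
It implies \atr, and it describes exactly the range of the parameterization \texttt{atrMI} of \cite{GPB} with energy matrix $\bQ=\bI$. Any other fixed $\bQ\succ0$ reduces to this case by a linear change of coordinates. The weaker condition of \cite{BCR} is
\begin{equation}\label{eq:BCR}
\bu^\top\bA\bu<0\quad\text{for all unit vectors }\bu\text{ with }f(\bu)=0 .
\end{equation}

To speak about arbitrary parameterizations, we call a set \emph{tame} if it is definable in some o-minimal expansion of the real field. We need three standard facts \cite{vdD}.
\begin{enumerate}[(T1)]
\item A set defined from a tame set and semialgebraic sets by logical connectives and quantifiers over real variables is tame. In particular, closures and interiors of tame sets are tame.
\item A tame subset of $\R$ is a finite union of points and intervals.
\item A tame set that is dense in an open ball contains an open ball inside it.
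\end{enumerate}
Semialgebraic sets are tame, and so are sets whose definitions also use the exponential function \cite{Wil}. Hence the ranges of all parameterizations in \cite{GPB} are tame, also when $\bQ$ is free. The same holds for the set of models with a Lyapunov function that is a polynomial of bounded degree, or a network of fixed size with ReLU, softplus, or $\tanh$ activations.

\section{Stability and Growth from Averages on the Sphere}\label{sec:avg}

Write $r=\|\bx\|$, $\bu=\bx/r$, and $q(\bu)=\bu^\top\bA\bu$. In the time $d\tau=r\,dt$, the model \eqref{eq:model} becomes
\begin{equation}\label{eq:polar}
\bu'=f(\bu)+\frac1r(\bI-\bu\bu^\top)\Big(\bA\bu+\frac1r\bB\Big),\qquad r'=q(\bu)+\frac1r\bB^\top\bu .
\end{equation}
At large amplitudes, the direction therefore follows the flow of $f$ on the unit sphere $\Sph^{n-1}$, and the radius integrates $q$ along it.

We say that a function $q$ is \emph{negative along} a flow if each trajectory has a time $T>0$ with $\int_0^Tq\,d\tau<0$. The next lemma is a version of the method of average Lyapunov functions \cite{Hut}.

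\begin{lemma}\label{lem:stable}
\begin{enumerate}[(a)]
\item If $\bu^\top\bA\bu$ is negative along the flow of $f$ on $\Sph^{n-1}$, then all models in a neighborhood of $(\bA,f,\bB)$ in $\cM_n$ are \atr.
\item Let $\bJ=-\bJ^\top$. Suppose that, for every $s\in[0,1]$, the function $\bu^\top\bS\bu$ is negative along the flow of $sf(\bu)+(1-s)\bJ\bu$ on $\Sph^{n-1}$. Then, for large $K$, all models in a neighborhood of $(K\bJ+\bS,f,0)$ in $\cM_n^0$ are \gas.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By compactness and continuous dependence, there are $\delta,T_*>0$ with the following property. Any curve on the sphere that solves $\bu'=f(\bu)$ on $[0,T_*]$ up to an error of size $\delta$ has $\int_0^Tq\,d\tau\le-2\delta$ for some $T\le T_*$.

For all nearby models, \eqref{eq:polar} gives a bound $|r'|\le C$ for $r\ge1$. Hence, if $R$ is large and the neighborhood is small, a trajectory starting at any radius $r\ge R$ reaches a radius at most $r-\delta$ within $\tau$-time $T_*$. Meanwhile, its radius stays below $r+CT_*$. So every trajectory reaches $\{r\le R\}$ and afterwards stays in $\{r\le R+CT_*\}$.

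(b) Now put $q=\bu^\top\bS\bu$, $s=r/(r+K)$, and $d\tau=(r+K)\,dt$. For all $r>0$,
\[
\bu'=sf(\bu)+(1-s)\bJ\bu+O(1/K),\qquad s'=O(1/K),\qquad (r+K\log r)'=q(\bu).
\]
We apply the compactness argument on $[0,1]\times\Sph^{n-1}$. For large $K$, and uniformly under small changes of $\bS$ and $f$, the function $r+K\log r$ drops by $\delta$ within $\tau$-time $T_*$ from any starting point. It therefore tends to $-\infty$ and never exceeds its initial value by more than a constant. These two facts give attraction and Lyapunov stability.
\end{proof}

\begin{lemma}\label{lem:escape}
Suppose that the flow of $f$ on $\Sph^{n-1}$ has a hyperbolic equilibrium or a hyperbolic periodic orbit on which the time average of $\bu^\top\bA\bu$ is positive. Then all models in a neighborhood of $(\bA,f,\bB)$ are divergent.
\end{lemma}
\begin{proof}
The hypothesis persists under small perturbations, so we treat only the given model. With $\varepsilon=1/r$, the system \eqref{eq:polar} extends smoothly to $\Sph^{n-1}\times\R$, and $\varepsilon'=-\varepsilon^2(q+\varepsilon\bB^\top\bu)$. The given orbit lies in $\{\varepsilon=0\}$. Consider its Poincar\'e map, and let $T$ be its period. For an equilibrium, take the time-one map and $T=1$. Put $c=\int_0^Tq\,d\tau>0$.

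The derivative of this map at its fixed point has a simple eigenvalue $1$, with an eigenvector transversal to $\{\varepsilon=0\}$, and no other eigenvalue of modulus one. By the center manifold theorem \cite{GH}, there is a locally invariant curve through the fixed point, which is a graph over $\varepsilon$. On this curve, one iteration increases $r$ by $c+o(1)$ as $\varepsilon\to0^+$. An orbit starting on it with small $\varepsilon>0$ therefore stays on it, and $r_j\sim cj$ after $j$ iterations. The $j$th iteration takes physical time $\sim T/(cj)$. Thus $t_j\sim(T/c)\log j$, and $t^{-1}\log r(t)\to c/T>0$.
\end{proof}

\section{Models of Dimension at Most Three}\label{sec:low}

In low dimensions, the known parameterization loses almost nothing. The implication from (d) to (b) below is due to \cite{BCR}. We include a short proof for the generic case.

\begin{theorem}\label{thm:low}
Let $n\le3$. There is an open dense subset of $\cM_n$, with complement of measure zero, on which the following statements are equivalent:
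\begin{enumerate}[(a)]
\item The model satisfies \eqref{eq:SN}.
\item The model is \atr.
\item The model is not divergent.
\item The model satisfies \eqref{eq:BCR}.
\end{enumerate}
\end{theorem}
\begin{proof}
For $n=1$, we have $f=0$, and we only exclude $\bA=0$. For $n=2$, we exclude $f=0$. After a rotation, $f(\bx)=cx_1(-x_2,x_1)^\top$ with $c\neq0$, and both zeros on the circle are hyperbolic.

For $n=3$, the skew-symmetric form of $f$ gives $f(\bx)=(\bM\bx)\times\bx$ for a real matrix $\bM$. The zeros on the sphere are the real unit eigenvectors of $\bM$. We require that $\bM$ has distinct eigenvalues and that all zeros are hyperbolic. This condition is open. It is also dense: adding $\epsilon\,\bu\times(\cdot)$ to $\bM$ keeps the zero $\bu$ and adds $\epsilon\bI$ to the linearization there, and we can treat the zeros one after another.

For $n=2,3$, we further require $q\ne0$ at all zeros. The resulting set of models is open, dense, and semialgebraic, so its complement has measure zero. On it, (a)$\Rightarrow$(b)$\Rightarrow$(c) is clear, and (c)$\Rightarrow$(d) follows from Lemma~\ref{lem:escape}.

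(d)$\Rightarrow$(a): Suppose that \eqref{eq:SN} fails. We separate the affine space of quadratic forms $q-\bm^\top f$ from the open cone of negative definite forms. This gives a nonzero matrix $\Sigma=\sum_l\bv_l\bv_l^\top$ with
\[
\sum_lf(\bv_l)=0,\qquad \operatorname{tr}(\bA\Sigma)\ge0 .
\]
It suffices to write $\Sigma$ as a nonnegative combination of matrices $\bu\bu^\top$ with $f(\bu)=0$, since this contradicts (d).

For $n=2$, the second component of $\sum_lf(\bv_l)=0$ forces $f(\bv_l)=0$ for all $l$. For $n=3$, that equation says that $\bM\Sigma$ is symmetric. Write $\bM=\mathbf U\Lambda\mathbf U^{-1}$ with $\Lambda$ diagonal, and $\Sigma=\mathbf U\mathbf C\mathbf U^\top$. Then $\Lambda\mathbf C=\mathbf C\Lambda$, so $\mathbf C$ is diagonal. A nonreal pair of eigenvectors contributes a traceless $2\times2$ block in the basis formed by their real and imaginary parts. Since $\Sigma\succeq0$, this block vanishes, and the coefficients of the real eigenvectors are nonnegative.
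\end{proof}

In particular, three-dimensional counterexamples such as the one in \cite{LHS} lie in a set of measure zero.

\section{Models of Dimension Four and Higher}\label{sec:high}

\subsection{A family with integer resonances}

Let $n\ge4$, and write the state as $(x,y,w,\bz)$, where $x=x_1$, $y=x_2$, $w=x_3+ix_4$, and $\bz\in\R^{n-4}$. For $\omega,\lambda>0$, consider
\begin{equation}\label{eq:family}
\begin{aligned}
\dot x&=y^2-|w|^2-\lambda x, &\qquad \dot y&=-xy-\lambda y,\\
\dot w&=(x+i\omega y)w+\bar w-\lambda w, & \dot\bz&=-\lambda\bz .
\end{aligned}
\end{equation}
Its quadratic part $f_\omega$ is energy-preserving. Its linear part $\bA_\lambda$ satisfies $\bu^\top\bA_\lambda\bu=\re (w^2)-\lambda$ on the unit sphere. So the model gains energy when $w$ is nearly real and loses it when $w$ is nearly imaginary. The phase of $w$ turns out to advance by exactly $\pm\pi\omega$ during each oscillation of $|w|$. Gains and losses then cancel unless $\omega$ is an integer.

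\begin{lemma}\label{lem:nonres}
If $\omega\notin\Z$, then $w^2$ has time average zero along every trajectory of $f_\omega$.
\end{lemma}
\begin{proof}
The flow keeps $\bz$ constant, so by homogeneity we may assume $x^2+y^2+\rho^2=1$, where $\rho=|w|$. Since $\dot\rho=x\rho$, the quantity $I=y\rho\in[-\frac12,\frac12]$ is conserved.

If $I=0$, then either $w\equiv0$, or $y\equiv0$ and $\dot x=-|w|^2$. In both cases, $|w|^2$ is integrable. If $|I|=\frac12$, then $x\equiv0$ and $w$ rotates at the constant rate $\pm\omega/\sqrt2\ne0$.

Otherwise, use $\vartheta=\int y\,dt$ as the independent variable. Then
\[
\frac{d}{d\vartheta}y^2=-2xy,\qquad\frac{d}{d\vartheta}(xy)=y^2-\rho^2-x^2=2y^2-1 .
\]
This is a harmonic oscillation with least period $\pi$. Thus $(x,y,\rho)$ is periodic in $t$, with a period $T$ such that $\int_0^Ty\,dt=\pm\pi$. It follows that $w(t+T)^2=e^{\pm2\pi i\omega}w(t)^2$. The factor differs from $1$, so the integrals of $w^2$ stay bounded.
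\end{proof}

At an integer value of $\omega$, the gains can add up along periodic orbits. These orbits are degenerate, but a perturbation within the energy-preserving quadratic fields makes one of them hyperbolic. We prove this in the appendix.

\begin{lemma}\label{lem:res}
For every positive integer $\omega_0$, there is $\lambda_0>0$ with the following property. Arbitrarily close to $f_{\omega_0}$, there is an energy-preserving quadratic field whose flow on $\Sph^{n-1}$ has a hyperbolic periodic orbit in $\{\bz=0\}$ on which the time average of $\re(w^2)$ exceeds $\lambda_0$.
\end{lemma}

\subsection{Every tame parameterization is incomplete}

\begin{theorem}\label{thm:tame}
\begin{enumerate}[(a)]
\item Let $n\ge4$, and let $\cS\subset\cM_n$ be tame. Then $\cS$ contains a nonempty open set of divergent models, or $\cS$ is disjoint from a nonempty open set of \atr\ models.
\item Let $n\ge5$, and let $\cS\subset\cM_n^0$ be tame. Then $\cS$ contains a nonempty open set of divergent models, or $\cS$ is disjoint from a nonempty open set of \gas\ models. Here, openness refers to $\cM_n^0$.
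\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that neither alternative holds, and let $\cO$ be the interior of the closure of $\cS$. Then $\cS$ is dense in every open set of \atr\ models, so $\cO$ contains all these sets. By (T3), $\cO$ meets no open set of divergent models.

If $\omega\notin\Z$, Lemmas~\ref{lem:nonres} and~\ref{lem:stable}(a) give $(\bA_\lambda,f_\omega,0)\in\cO$ for all $\lambda>0$. If $\omega$ is a positive integer, Lemmas~\ref{lem:res} and~\ref{lem:escape} show that every neighborhood of $(\bA_{\lambda_0},f_\omega,0)$ contains a nonempty open set of divergent models. This model is therefore not in $\cO$. Consequently,
\[
\{\omega>0:\ (\bA_\lambda,f_\omega,0)\in\cO\text{ for all }\lambda>0\}=(0,\infty)\setminus\Z .
\]
The left-hand side is tame by (T1). This contradicts (T2).

(b) Put $\bJ=e_5e_3^\top-e_3e_5^\top$ and $\bS_{\lambda,L}=\bA_\lambda-Le_5e_5^\top$, where $e_i$ is the $i$th unit vector. Fix $\omega\notin\Z$ and $\lambda>0$. We claim that the hypothesis of Lemma~\ref{lem:stable}(b) holds for large $L$. Otherwise, there are $L_j\to\infty$, $s_j\in[0,1]$, and trajectories of $s_jf_\omega(\bu)+(1-s_j)\bJ\bu$ on the sphere with
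\[
\int_0^T\big(\re (w^2)-\lambda-L_jx_5^2\big)\,d\tau\ge0\quad\text{for all }T>0 .
\]
A subsequence converges to a trajectory, for some $s\in[0,1]$, with $x_5\equiv0$ and $\int_0^T(\re(w^2)-\lambda)\,d\tau\ge0$ for all $T>0$. If $s=1$, this contradicts Lemma~\ref{lem:nonres}. If $s<1$, then $0=x_5'=(1-s)x_3$, so $\re(w^2)=-x_4^2\le0$, which is again impossible. This proves the claim.

Suppose that neither alternative holds, and define $\cO\subset\cM_n^0$ as before. On the orbit from Lemma~\ref{lem:res}, the quadratic form of $K\bJ+\bS_{\lambda_0,L}$ equals $\re(w^2)-\lambda_0$ for all $K$ and $L$. Arguing as in (a), we obtain
\[
\{\omega>0:\ \text{for all }\lambda>0\text{ there are }K,L\text{ with }(K\bJ+\bS_{\lambda,L},f_\omega,0)\in\cO\}=(0,\infty)\setminus\Z ,
\]
and the same contradiction follows.
\end{proof}

We note three consequences.
\begin{itemize}
\item A parameterization that guarantees stability contains no divergent model. If it is tame, the second alternative must hold. Thus \eqref{eq:SN} and \texttt{atrMI} miss an open set of \atr\ models for every $n\ge4$, even with $\bQ$ free. Lyapunov functions of any fixed degree do not remove the gap.
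\item Condition \eqref{eq:BCR} is not sufficient for any $n\ge4$. Indeed, the zeros of $f_\omega$ satisfy $y=w=0$, so \eqref{eq:family} satisfies \eqref{eq:BCR}. The condition is open, and Lemmas~\ref{lem:res} and~\ref{lem:escape} give an open set of divergent models that satisfy it.
\item By Theorems~\ref{thm:low} and~\ref{thm:tame}(a), a tame test that decides boundedness for almost every model in $\cM_n$ exists if and only if $n\le3$.
\end{itemize}

\section{Undecidability of Global Stability and Boundedness}\label{sec:undec}

Theorem~\ref{thm:tame} concerns one parameterization at a time. We now turn to infinite hierarchies and arbitrary algorithms.

\begin{theorem}\label{thm:undec}
There are an integer $n_0$ and a computably enumerable, undecidable set $\cK\subset\mathbb N$ with the following property. For each $n\ge n_0$, one can compute from $m\in\mathbb N$ a model in $\cM_n^0$, with rational coefficients and a Hurwitz matrix $\bA$, that is divergent if $m\in\cK$ and \gas\ if $m\notin\cK$.
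\end{theorem}

\begin{corollary}\label{cor:undec}
Let $n\ge n_0$. For rational models in $\cM_n^0$, each of the properties \gas, \atr, and bounded is undecidable. Moreover, every computably enumerable set of such models that contains no divergent model omits infinitely many \gas\ models.
\end{corollary}
\begin{proof}
Deciding any of the three properties would decide $\cK$. If a set as in the second statement omitted only finitely many \gas\ models, we could add them to it and then enumerate the complement of $\cK$. This would also decide $\cK$.
\end{proof}

The models in Theorem~\ref{thm:undec} are feedback loops. A large state $\eta$ switches on a bank of oscillators, whose initial phases propose a solution of a Diophantine equation. A correct proposal amplifies $\eta$. Otherwise, a weak friction drains $\eta$, and the oscillators switch off.

\subsection{Encoding an integer equation in time averages}

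By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every computably enumerable set is the set of values of $m$ for which some fixed integer polynomial in $m$ and further variables has an integer zero. Every integer has the form $n_1^2+n_2^2-n_3^2$ with $n_1,n_2,n_3\ge1$: take $n_1$ large, of suitable parity, and $n_3=n_2+1$. So we may fix a computably enumerable, undecidable set $\cK$ and an integer polynomial $P$, of degree $d\ge1$, such that
\[
m\in\cK\quad\Longleftrightarrow\quad P(m,n_1^2,\dots,n_k^2)=0\ \text{ for some integers }n_1,\dots,n_k\ge1 .
\]
For real parameters $\alpha,\beta,\mu_1,\dots,\mu_k$, put $\Delta=\alpha^2-1$ and
\[
U=\beta^6\Delta^{2d}\prod_{j=1}^k\mu_j^2(\alpha-\mu_j)^2,\qquad
V=U\left[(k-1)\Big(\frac{3\beta^2}{2}+\frac{\Delta^2}{2\beta^6}\Big)+kP\Big(m,\frac{\mu_1^2}{\Delta},\dots,\frac{\mu_k^2}{\Delta}\Big)^2\right].
\]
Both are nonnegative polynomials in the parameters, with rational coefficients. Their degrees are at most some $d'$ that does not depend on $m$. We divide both by the same positive integer so that all coefficients have modulus at most one.

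For $\chi_0,\dots,\chi_k\in\{0,1\}$, consider the phase equations and the output
\begin{equation}\label{eq:phase}
\theta'=\alpha-\chi_0\cos\theta,\qquad \phi_j'=\alpha-\mu_j-\chi_0\cos\theta,\qquad g=\sum_{j=1}^k\chi_j\cos\phi_j .
\end{equation}
The next lemma, proved in the appendix, links them to $\cK$.

\begin{lemma}\label{lem:phase}
\begin{enumerate}[(a)]
\item Let $m\notin\cK$ and $U\ne0$. If $\theta$ and the $\phi_j$ solve \eqref{eq:phase} up to exponentially decaying errors, then $g$ has a time average $\bar g$, and $U\bar g\le V$.
\item Let $m\in\cK$. Then there are parameters in $[-2,2]$ and a solution of \eqref{eq:phase}, with all $\chi_j=1$, for which $g$ is periodic and $U\bar g>V$.
\end{enumerate}
\end{lemma}

\subsection{Construction of the model}

A \emph{signal} is a real linear function of the state. The model has four parts, and the signal $a$ in the first part is the output of the last.

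\paragraph{Amplifier.} Two real states satisfy
\[
\dot\eta=a\tilde\eta-z,\qquad\dot{\tilde\eta}=-a\eta+\eta-\tilde\eta-z .
\]

\paragraph{Sensor.} Three real states satisfy
\[
\dot z=\eta-z-\eta p,\qquad\dot p=-p+\eta z,\qquad\dot v=2(p-v).
\]

\paragraph{Oscillators.} An oscillator with frequency signal $\Omega$ has states $w\in\mathbb C$ and $s\in\R$, with
\[
\dot w=(s-1+i\Omega)w,\qquad\dot s=-s-|w|^2+2v .
\]
This is a driven form of the mean-field model in \cite{Noa}. For each of the $k+3$ symbols $c\in\{\alpha,\beta,\gamma,\mu_1,\dots,\mu_k\}$, we take one oscillator $w_c$ with $\Omega=0$ and define the signal $\hat c=2\re w_c$. We take $k+1$ further oscillators $w_0,\dots,w_k$ with
\[
\Omega_0=\hat\alpha-\re w_0,\qquad\Omega_j=\Omega_0-\hat\mu_j\quad(1\le j\le k),
\]
and we put $\hat g=\sum_{j=1}^k\re w_j$.

\paragraph{Filters.} A filter with parameter signal $\hat c$ and input signal $h$ has one state $\zeta\in\mathbb C$, with
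\begin{equation}\label{eq:filter}
\dot\zeta=(i\hat c-1)\zeta+h .
\end{equation}
Its output is either $\re\zeta$ or $\im\zeta$. If $\hat c$ equals a constant $c$, these outputs have the static gains $1/(1+c^2)$ and $c/(1+c^2)$. A chain with $d'$ filters for each of $\alpha,\beta,\mu_1,\dots,\mu_k$ can therefore have as its gain any monomial of degree at most $d'$ in these parameters, divided by
\[
G=(1+\alpha^2)^{d'}(1+\beta^2)^{d'}\prod_j(1+\mu_j^2)^{d'} .
\]
For each such monomial, we include one chain with input $\hat g$ and one with input $v$. We combine their outputs with the coefficients of $U$ and of $-V$, respectively, and call the result $h_1$. Finally, let $\Gamma$ denote a chain of two filters with parameter $\hat\gamma$ and imaginary-part outputs. Using two copies of it, we set
\[
a=\kappa\,\Gamma(h_1-\Gamma v),
\]
where the small rational number $\kappa>0$ is fixed below.

\medskip
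The quadratic terms preserve $\eta^2+\tilde\eta^2$, $z^2+p^2$, each $|w|^2+s^2$, and each $|\zeta|^2$. So the model lies in $\cM_{n_0}^0$, for an $n_0$ that depends only on $k$ and $d$. For $n>n_0$, we add decoupled equations $\dot x_l=-x_l$. With $\xi=\tilde\eta-\eta$ in place of $\tilde\eta$, the linear part is block triangular. Its diagonal blocks are $\left[\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right]$ for $(\eta,z)$ and negative scalars for the other states. Hence $\bA$ is Hurwitz.

\subsection{Estimates for the four parts}

Below, $C$ denotes constants that depend only on $k$ and $d$. Terms $O(1)$ and $o(T)$ may depend on the model and the trajectory. Inequalities for derivatives of absolute values hold almost everywhere.

\paragraph{A priori bounds.} Put $X=z+i(p-1)$. Then $\dot X=(i\eta-1)X-i$, and so $\frac{d}{dt}|X|^2=-2|X|^2-2(p-1)$. It follows that
\begin{equation}\label{eq:sensor}
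\frac{d}{dt}|X|\le1-|X|,\qquad 1-v=|X|^2+\mathrm{const}\cdot e^{-2t}.
\end{equation}
For the oscillators and the filters, we have
\begin{equation}\label{eq:cascade}
\frac{d}{dt}\sqrt{|w|^2+s^2}\le-\sqrt{|w|^2+s^2}+2|v|,\qquad\frac{d}{dt}|\zeta|\le-|\zeta|+|h| .
\end{equation}
Thus every trajectory eventually satisfies
\begin{equation}\label{eq:apriori}
|X|\le2,\qquad|w|\le C\ \text{ for all oscillators},\qquad|a|\le C\kappa\le\tfrac18 ,
\end{equation}
where the last inequality is our first condition on $\kappa$. In particular, $|z|\le2$ and $z^2+p^2\le9$.

\paragraph{Amplifier.} We have $\dot\eta=a(\eta+\xi)-z$ and $\dot\xi=-\xi-a(2\eta+\xi)$. Put
\[
D=\xi^2+z^2+p^2,\qquad W=\eta^2+D,\qquad Z=\eta^2-\xi^2 .
\]
For $|a|\le\frac18$, the inequality $|a\eta\xi|\le a^2\eta^2+\xi^2/4$ gives
\begin{equation}\label{eq:W}
\tfrac12\dot W=a(\eta^2-\eta\xi-\xi^2)-D\le(a+a^2)W-\tfrac12D .
\end{equation}
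Moreover,
\begin{equation}\label{eq:Z}
\tfrac12\dot Z=a\eta^2+3a\eta\xi+(1+a)\xi^2-z\eta .
\end{equation}
Suppose in addition that $Z\ge1$ and $|z|\le1$. Using $3|a\eta\xi|\le9a^2\eta^2+\xi^2/4$ and $|z\eta|\le\sqrt Z+1+\xi^2/4$, we get
\begin{equation}\label{eq:Zlow}
\tfrac12\dot Z\ge(a-9a^2)Z-2\sqrt Z .
\end{equation}

\paragraph{Sensor.} The difference $X_1=X-1/(\eta+i)$ satisfies $\dot X_1=(i\eta-1)X_1+\dot\eta/(\eta+i)^2$. Under \eqref{eq:apriori}, the conditions $Z\ge0$ and $|\eta|\ge3$ give $|\dot\eta|\le|\eta|$. In that case,
\begin{equation}\label{eq:X1}
\frac{d}{dt}|X_1|\le-|X_1|+\frac1{|\eta|},\qquad|X|\le|X_1|+\frac1{|\eta|}.
\end{equation}

\paragraph{Oscillators.} Either $w\equiv0$, or $\ell=\log|w|$ solves
\begin{equation}\label{eq:amp}
\ddot\ell+\dot\ell+e^{2\ell}-1=2(v-1).
\end{equation}
This equation is the same for all oscillators. The following lemma is proved in the appendix.

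\begin{lemma}\label{lem:amp}
There is an absolute constant $\epsilon_0>0$ such that the following holds for \eqref{eq:amp}.
\begin{enumerate}[(a)]
\item If $|v-1|\le\epsilon_0$ for $t\ge0$, then any two solutions approach each other exponentially. Each solution eventually has $\frac12\le e^\ell\le2$ and satisfies $\int_0^T|e^\ell-1|\,dt\le O(1)+C\int_0^T|v-1|\,dt$.
\item If $\ell(0)=\dot\ell(0)=0$ and $|v-1|\le\epsilon\le\epsilon_0$ on $[0,T]$, then $|e^\ell-1|\le C\epsilon$ on $[0,T]$.
\end{enumerate}
\end{lemma}

\paragraph{Filters.} Suppose that \eqref{eq:apriori} holds for $t\ge0$, and let $\bc=(\alpha,\beta,\gamma,\mu_1,\dots,\mu_k)\in[-2,2]^{k+3}$ be constant. We compare the filters with an \emph{ideal network}. It starts from zero and has the same input $\hat g$, but it uses $\bc$ in place of $\hat\bc$ and $1$ in place of $v$. We mark its quantities by a star and put $\gamma_1=\gamma^2/(1+\gamma^2)^2$.

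Each ideal filter in $\Gamma$ has the impulse response $e^{-t}\sin\gamma t$, whose $L^1$ norm is at most $|\gamma|$. Integrating \eqref{eq:filter} gives $\int_0^T\zeta^*dt=\big(\int_0^Th^*dt-\zeta^*(T)\big)/(1-ic)$. Therefore,
\begin{equation}\label{eq:ideal}
|a^*|\le C\kappa\gamma_1,\qquad
\left|\int_0^Ta^*dt-\kappa\gamma_1\Big(\frac{U\int_0^T\hat g\,dt-VT}{G}-\gamma_1T\Big)\right|\le C .
\end{equation}
The true and the ideal filter states are related by
\begin{equation}\label{eq:compare}
\frac{d}{dt}|\zeta-\zeta^*|\le-|\zeta-\zeta^*|+C|\hat c-c|+|h-h^*| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:undec}}

\begin{proof}[The case $m\notin\cK$]
We choose a large absolute constant $R$ first and $\kappa$ afterwards. Neither depends on $m$. Since $\bA$ is Hurwitz, it suffices to show that every trajectory tends to zero. We repeatedly shift the time origin, so that bounds that hold eventually, starting with \eqref{eq:apriori}, hold for $t\ge0$.

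\emph{Step 1: Trajectories that meet $\{W\le R\}$ tend to zero.}
For $a\equiv0$, the system for $(\eta,\xi,z,p)$ has $\dot W=-2D$, and $D\equiv0$ forces $\eta\equiv0$. It is thus \gas\ by LaSalle's principle, and its linearization is Hurwitz. The terms containing $a$ are linear in $(\eta,\xi)$. Hence a quadratic Lyapunov function gives a fixed neighborhood of zero that is attracted to zero for all sufficiently small inputs $a(t)$. For $a\equiv0$, the compact set $\{W\le R\}$ is carried into the interior of this neighborhood in a fixed time. By continuous dependence, the same is true for $|a|\le C\kappa$ if $\kappa$ is small. Then $p\to0$ and $v\to0$, and \eqref{eq:cascade} sends all other states to zero.

It remains to exclude a trajectory with $W>R$ for all $t\ge0$.

\emph{Step 2: The oscillators are switched on.}
Wherever $Z\le0$, we have $|\eta|\le|\xi|$ and $\xi^2\ge(R-9)/2$. There, \eqref{eq:Z} gives $\frac12\dot Z\ge\frac38\xi^2-2|\xi|\ge1$ for large $R$. So $Z$ becomes positive and stays positive. Then $|\eta|\ge3$ and $W\le3\eta^2$. By \eqref{eq:X1} and \eqref{eq:sensor}, if $R$ is large, we eventually have $p\ge\frac12$ and $|v-1|\le\epsilon_0$. Since \eqref{eq:X1} implies $\frac{d}{dt}|X_1|^2\le-|X_1|^2+\eta^{-2}$, we also have
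\[
\int_0^T|v-1|\,dt\le O(1)+C\int_0^T\frac{dt}{W}.
\]
Fix a solution $\ell$ of \eqref{eq:amp} and put $\rho=e^\ell$. By Lemma~\ref{lem:amp}(a), we may assume $\frac12\le\rho\le2$, and
\begin{equation}\label{eq:E}
E(T):=\int_0^T\big(|\rho-1|+|v-1|\big)\,dt\le O(1)+C\int_0^T\frac{dt}{W}.
\end{equation}

\emph{Step 3: The output gives almost no gain.}
By Lemma~\ref{lem:amp}(a), each oscillator either vanishes identically or has amplitude $\rho$ up to an exponentially decaying error. The oscillators with $\Omega=0$ have constant phases. So there is a constant $\bc\in[-2,2]^{k+3}$ with $\hat\bc=\rho\bc$ up to such an error.

In the time $\tau=\int_0^t\rho\,dt$, the phases $\theta,\phi_1,\dots,\phi_k$ of $w_0,\dots,w_k$ solve \eqref{eq:phase} up to exponentially decaying errors. Here, $\chi_j=0$ marks a vanishing oscillator, whose phase we define as $\int\Omega_j\,dt$. Likewise, $\hat g=\rho g$ up to such an error. Since $|\tau(T)-T|\le E(T)$, Lemma~\ref{lem:phase}(a) yields
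\[
U\int_0^T\hat g\,dt-VT\le o(T)+CE(T).
\]
For $U=0$, this holds trivially because $V\ge0$. For small $\kappa$, \eqref{eq:ideal} now gives
\[
\int_0^T(a^*+a^{*2})\,dt\le C+\kappa\gamma_1\,o(T)-\tfrac12\kappa\gamma_1^2T+C\kappa E(T)\le O(1)+C\kappa E(T).
\]
The last inequality holds both for $\gamma_1=0$ and for $\gamma_1>0$. Integrating \eqref{eq:compare} along the filter chains gives $\int_0^T|a-a^*|\,dt\le O(1)+C\kappa E(T)$. As $a$ and $a^*$ are bounded by $C$, we conclude that
\begin{equation}\label{eq:gain}
\int_0^T(a+a^2)\,dt\le O(1)+C\kappa E(T).
\end{equation}

\emph{Step 4: The friction dominates.}
We divide \eqref{eq:W} by $W$ and use $D\ge p^2\ge\frac14$ together with \eqref{eq:E} and \eqref{eq:gain}. This gives
\[
\tfrac12\log W(T)\le O(1)-\big(\tfrac18-C\kappa\big)\int_0^T\frac{dt}{W}.
\]
Our last condition on $\kappa$ is $C\kappa<\frac18$. Then $W$ is bounded, so the integral diverges, so $W\to0$. This contradicts $W>R$.
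\end{proof}

\begin{proof}[The case $m\in\cK$]
We keep the same $\kappa$ and take the parameters and phases from Lemma~\ref{lem:phase}(b). With $C$ from \eqref{eq:ideal}, we choose $\gamma>0$ so small that
\[
3\delta:=\kappa\gamma_1\Big(\frac{U\bar g-V}{G}-\gamma_1\Big)-9(C\kappa\gamma_1)^2>0 .
\]
We start every oscillator with $|w|=s=1$, and with phases that realize $\bc$ and the chosen solution of \eqref{eq:phase}. We start the filters at zero and take $z=\xi=0$, $p=v=1$, and $\eta=\eta_0$ large.

By \eqref{eq:sensor} and \eqref{eq:cascade}, we have $|X|\le1$, $1-v=|X|^2$, and \eqref{eq:apriori} for all $t\ge0$. All oscillators have exactly the same amplitude $\rho$. Hence $\hat\bc=\rho\bc$ and $\hat g=\rho g$, and the phases solve \eqref{eq:phase} exactly in the time $\tau=\int_0^t\rho\,dt$.

Let $R_1$ be large, let $\eta_0^2>R_1$, and suppose that $Z\ge R_1$ on $[0,T]$. Then \eqref{eq:X1} gives $|v-1|\le4/R_1$ on this interval. Lemma~\ref{lem:amp}(b) gives $|\rho-1|\le C/R_1$, and \eqref{eq:compare} gives $|a-a^*|\le C/R_1$. Since $g$ is periodic in $\tau$, the integral $\int_0^T\hat g\,dt$ differs from $\bar g\tau(T)$ by at most a constant that is independent of $\eta_0$ and $T$. Thus \eqref{eq:ideal} yields, for large $R_1$,
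\[
\int_0^T(a-9a^2)\,dt\ge2\delta T-C_0 ,
\]
with $C_0$ independent of $\eta_0$ and $T$. We also require $2/\sqrt{R_1}\le\delta$. Then \eqref{eq:Zlow} gives
\[
\tfrac12\log Z(T)\ge\log\eta_0-C_0+\delta T .
\]
For $\eta_0>e^{C_0}\sqrt{R_1}$, the function $Z$ can therefore never fall to $R_1$. The last inequality then holds for all $T$, and the model is divergent.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have studied how many of the stable energy-preserving quadratic models a guaranteed stable parameterization can reach. Up to dimension three, the shifted energy reaches almost every bounded model. From dimension four on, every tame parameterization that guarantees boundedness excludes an open set of models with an attracting trapping region. From dimension five on, it also excludes an open set of globally stable unforced models. In large dimension, even a computable hierarchy of certificates must miss some globally stable models. For inference, this means that a poor fit under a stability constraint need not indicate that the underlying system is unstable.

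Several questions remain open. We have not determined the smallest dimension for Theorem~\ref{thm:tame}(b), and we have not tried to make $n_0$ small. The models in Theorem~\ref{thm:undec} are not claimed to keep their behavior under perturbations. Our results therefore leave room for an infinite hierarchy that reaches every robustly stable model, although no finite tame level of it can do so.

\appendix
\section{Appendix}

We first construct the hyperbolic orbit used in Section~\ref{sec:high}. One perturbation makes the phase advance depend on the orbit. A second one breaks a resonant torus, as in the subharmonic Melnikov method \cite{GH}.

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $n=4$ at first. On $\Sph^3$, consider the energy-preserving fields
\begin{equation}\label{eq:pert}
\dot x=by^2-|w|^2,\qquad\dot y=-bxy-\epsilon\im(w^2),\qquad\dot w=(x+i\omega y)w+i\epsilon y\bar w ,
\end{equation}
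with $(b,\omega,\epsilon)$ near $(1,\omega_0,0)$. Write $w=\rho e^{i\varphi}$, and work in the region $y,\rho>0$. The function $I=y\rho^b$ satisfies
\begin{equation}\label{eq:I}
\dot I=\epsilon\rho^b(by^2-\rho^2)\sin2\varphi .
\end{equation}

\emph{Step 1: The flow for $\epsilon=0$.}
On a level set of $I$, we have $x^2=\Psi(y):=1-y^2-(I/y)^{2/b}$. This function is strictly concave. For $I$ in an interval $(0,I_{\max}(b))$, it has two simple zeros $y_-<y_+$, and $(x,y,\rho)$ is periodic with some period $T$. We put $t=0$ at $y=y_-$. Then $y$ and $\rho$ are even in $t$, the function $\vartheta(t)=\int_0^ty\,dt$ is odd, and $\varphi(t)=\varphi(0)+\omega\vartheta(t)$. The increment of $\vartheta$ over one period is
\[
Y_b(I)=\frac2b\int_{y_-}^{y_+}\frac{dy}{\sqrt{\Psi(y)}}.
\]
It depends analytically on $(b,I)$, and $Y_1\equiv\pi$ by the proof of Lemma~\ref{lem:nonres}.

At the maximum of $\Psi$, we have $\Psi''=-4(b+1)/b$. Hence $Y_b(I)\to\pi\sqrt{2/(b(b+1))}$ as $I\to I_{\max}$. As $I\to0$, we get $Y_b(I)\to\pi/b$. Passing to this limit is allowed because concavity gives $\Psi(y)\ge(\max\Psi)\min(y-y_-,y_+-y)$, so the integrands are uniformly integrable. The two limits differ for $b\ne1$. For such $b$, the derivative $Y_b'$ is therefore nonzero on a dense set.

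\emph{Step 2: Two nonzero integrals.}
Still for $\epsilon=0$, define
\[
M=\int_{-T/2}^{T/2}\rho^2\cos(2\omega\vartheta)\,dt,\qquad F=\int_{-T/2}^{T/2}\rho^b(by^2-\rho^2)\cos(2\omega\vartheta)\,dt .
\]
Take $b=1$ and $\omega=\omega_0$, and use the variable $\sigma=\int_0^t\rho\,dt$. Then $\frac{d}{d\sigma}\rho^2=2x\rho$ and $\frac{d}{d\sigma}(x\rho)=1-2\rho^2$. So $\rho^2=\frac12(1+\sqrt{1-4I^2}\cos2\sigma)$, and one period corresponds to $|\sigma|\le\pi/2$.

For fixed $|\sigma|<\pi/2$ and $I\to0$, we have $\rho\to\cos\sigma$, $y=I/\rho\to0$, and $\vartheta=\int_0^\sigma I\rho^{-2}d\sigma\to0$. The integrands of $M$ and $F$ with respect to $\sigma$ are bounded by one. Dominated convergence gives
\[
M\to\int_{-\pi/2}^{\pi/2}\cos\sigma\,d\sigma=2,\qquad F\to-\int_{-\pi/2}^{\pi/2}\cos^2\sigma\,d\sigma=-\frac\pi2 .
\]
We fix $I_0$ with $M>0$ and $F\ne0$, and we put $\lambda_0=M/(2T)$ there.

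\emph{Step 3: A hyperbolic orbit.}
Choose $b\ne1$ close to $1$, then $I_1$ close to $I_0$ with $Y_b'(I_1)\ne0$, and put $\omega=\pi\omega_0/Y_b(I_1)$. This value is close to $\omega_0$. By continuity, $F\ne0$ and $M/T>\lambda_0$ at $(b,\omega,I_1)$.

Consider the second return map $\mathcal P_\epsilon$ to the section $\{x=0,\ y=y_-\}$, in the coordinates $(I,\varphi)$. It is smooth in $(I,\varphi,\epsilon)$ and has the form
\[
\mathcal P_\epsilon(I,\varphi)=\big(I+\epsilon\mathcal F(I,\varphi)+O(\epsilon^2),\ \varphi+2\omega Y_b(I)-2\pi\omega_0+O(\epsilon)\big).
\]
For $I=I_1$ and $\epsilon=0$, the function $\sin2\varphi(t)$ has period $T$. So \eqref{eq:I} and the symmetry in $t$ give $\mathcal F(I_1,\varphi)=2F\sin2\varphi$.

We divide the first fixed-point equation by $\epsilon$. At $\epsilon=0$, the resulting system has the solution $(I_1,0)$, with Jacobian determinant $-8\omega FY_b'(I_1)\ne0$. The implicit function theorem gives a nearby fixed point for small $\epsilon$, at which
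\[
\det(D\mathcal P_\epsilon-\bI)=-8\epsilon\omega FY_b'(I_1)+O(\epsilon^2).
\]
We choose the sign of $\epsilon$ to make this negative. Then the two multipliers are real and lie on opposite sides of $1$. Both are close to $1$, so the periodic orbit is hyperbolic. As $\epsilon\to0$, the average of $\re(w^2)$ on it tends to $M/T>\lambda_0$.

\emph{Step 4: Higher dimensions.}
For $n>4$, we add $\delta\|\bz\|^2$ to $\dot y$ in \eqref{eq:pert} and set $\dot\bz=-\delta y\bz$, with small $\delta>0$. The field remains energy-preserving and keeps the periodic orbit in $\{\bz=0\}$. The additional multipliers equal $\exp(-\delta\oint y\,dt)<1$.
\end{proof}

Next, we compute the time averages of \eqref{eq:phase}. We use the classical M\"obius substitution for phase oscillators; see, e.g., \cite{MMS}.

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
(a) Since $U\ne0$, we have $\beta\ne0$, $|\alpha|\ne1$, and $\mu_j\notin\{0,\alpha\}$. If $\chi_0=0$, then $\phi_j=(\alpha-\mu_j)\tau+\mathrm{const}+o(1)$, and $\bar g=0$. So let $\chi_0=1$, and note that $\phi_j=\theta-\mu_j\tau+\mathrm{const}+o(1)$.

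Suppose that $|\alpha|<1$. Each level at which $\cos\theta\ne\alpha$ can eventually be crossed in only one direction, and both directions occur in every period. Thus $\theta$ is bounded and converges, and again $\bar g=0$. In both cases so far, the claim follows from $V\ge0$.

Suppose that $|\alpha|>1$. Put $\nu=\operatorname{sign}(\alpha)\sqrt\Delta$ and $u=\alpha-\nu$. Then $|u|<1$, $1-u^2=2u\nu$, and $1+u^2=2u\alpha$. Define an angle $\psi$ by
\[
e^{i\theta}=\frac{e^{i\psi}+u}{1+ue^{i\psi}}=u+(1-u^2)\sum_{l\ge1}(-u)^{l-1}e^{il\psi}.
\]
Then $d\psi/d\theta=(1-u^2)/|1-ue^{i\theta}|^2=\nu/(\alpha-\cos\theta)$, so $\psi=\nu\tau+\mathrm{const}+o(1)$. The series converges uniformly, and $\mu_j\ne0$. Hence $e^{i\phi_j}$ has a time average, which vanishes unless $\mu_j=n_j\nu$ for an integer $n_j\ge1$. In that resonant case, its modulus is $2|\nu||u|^{n_j}$.

If all $k$ indices are resonant, then $\mu_j^2/\Delta=n_j^2$. Since $m\notin\cK$, the value of $P$ in $V$ is a nonzero integer, and so $V/U\ge k\ge\bar g$. Otherwise, the arithmetic-geometric mean inequality gives
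\[
\bar g\le2(k-1)|\nu|\le(k-1)\Big(\frac{3\beta^2}{2}+\frac{\nu^4}{2\beta^6}\Big)\le\frac VU .
\]

(b) Let $P(m,n_1^2,\dots,n_k^2)=0$ with all $n_j\ge1$. For small $\nu>0$, take $\alpha=\sqrt{1+\nu^2}$, $\beta=\sqrt\nu$, and $\mu_j=n_j\nu$. Then $U>0$, $V/U=2(k-1)\nu$, and $g$ is periodic. We choose the initial phases so that the averages of the $e^{i\phi_j}$ are real and positive. Then $\bar g=2\nu\sum_ju^{n_j}$. Since $u\to1$ as $\nu\to0$, this exceeds $2(k-1)\nu$ for small $\nu$.
\end{proof}

Finally, we prove that the oscillator amplitudes synchronize.

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
The linearization $\ddot\ell+\dot\ell+2\ell=0$ is Hurwitz. So there are a Euclidean norm $|\cdot|_*$ for $\mathbf y=(\ell,\dot\ell)$, a ball $\mathcal B$ around zero in this norm, and a constant $c>0$ with the following property. Two solutions in $\mathcal B$, with inputs $v_1$ and $v_2$, satisfy
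\begin{equation}\label{eq:contract}
\frac{d}{dt}|\mathbf y_1-\mathbf y_2|_*\le-c\,|\mathbf y_1-\mathbf y_2|_*+C|v_1-v_2| .
\end{equation}
We take $\mathcal B$ so small that $\frac12\le e^\ell\le2$ in it. For small $\epsilon_0$, comparison with the solution $\mathbf y_2=0$, $v_2=1$ shows that $\mathcal B$ is forward invariant and proves (b).

For (a), it remains to show that every solution enters $\mathcal B$. The function $\mathcal E=\frac12\dot\ell^2+\frac12(\dot\ell+\ell)^2+e^{2\ell}-1-2\ell$ is nonnegative, and
\[
\dot{\mathcal E}=-\dot\ell^2-\ell(e^{2\ell}-1)+2(v-1)(2\dot\ell+\ell).
\]
Outside $\mathcal B$, we have $\dot\ell^2+\ell(e^{2\ell}-1)\ge c'(|\dot\ell|+|\ell|)$ for some $c'>0$. For small $\epsilon_0$, the derivative $\dot{\mathcal E}$ is therefore bounded above by a negative constant there, and every solution enters $\mathcal B$. We now apply \eqref{eq:contract} to two solutions with the same input, and then to one solution and zero. This gives (a).
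\end{proof}

\end{document}
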